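# The Exact Worst-Case Rate of Approximate Sufficiency in the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck compresses an input $X$ into a representation $T$, and measures what is kept about a label $Y$ by the single number $I(Y;T)$. A sufficient statistic promises much more, since it serves every decision problem at every sample size. We determine how much of this promise can be kept at a finite rate $I(X;T)$.

Call $T$ *$\lambda$-sufficient* if it can simulate an observation that equals $X$ with probability $\lambda$ and is an independent copy of $X$ otherwise. We prove that every source with $K$ labels has a $\lambda$-sufficient representation of rate at most $\frac{K-1}{2}\log\frac{1}{1-\lambda^2}$, whatever the size of the input alphabet. This is the exact worst case for every $K$ and $\lambda$. The result follows from a Gaussian extremal inequality: every integrable random vector can be coupled with a copy of itself so as to have the linear regression of a $\lambda$-correlated Gaussian pair, and no more mutual information.

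We deduce bounds on the document length needed to classify from compressed words. These assume either a lower bound on likelihood ratios or an extra rate that is doubly logarithmic in the length. We also obtain a sharp bound for information-constrained optimal transport between arbitrary marginals of finite variance, which implies the entropy form of the Blaschke–Santaló inequality.

## 1 Introduction

A summary of the data is sufficient when someone who does not know the parameter can use it to regenerate data with the correct distribution (Fisher, 1922). Equivalently, it is as good as the data in every decision problem (Blackwell, 1953). This guarantee is expensive. The minimal sufficient statistic of $X$ for $Y$ is the whole posterior vector $p(\cdot|X)$, and for a typical source it does not compress $X$ at all.

The Information Bottleneck (IB) method (Tishby, Pereira and Bialek, 1999) relaxes sufficiency. It limits the rate $I(X;T)$ of a representation $T$ and maximizes $I(Y;T)$. Shamir, Sabato and Tishby (2010) proposed to regard its solutions as approximate minimal sufficient statistics, and asked how the retained information relates to classification error.

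Their main example is text categorization, where $X$ is a word, $Y$ is a topic, and a document is a sample of words that are encoded separately. For uniformly spread topics, they argued that keeping a fraction $\alpha$ of $I(X;Y)$ should lengthen the required documents by a factor $1/\alpha$. They left a general analysis open.

Three difficulties stand in the way. (i) A large $I(Y;T)$ does not prevent $T$ from erasing the difference between two similar topics. (ii) One word carries very little information, so a guarantee with a small additive error per word may say nothing. (iii) Tasks and document lengths vary, and it is unclear what rate is needed to serve them all.

In this paper we relax Fisher's definition directly. We allow the regenerated word to be replaced, with probability $1-\lambda$, by a random word from the corpus. Our main result is that with $K$ labels this can always be achieved at rate

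$$\frac{K-1}{2}\log\frac{1}{1-\lambda^2},$$

and that no smaller number works for all sources. The expression is the rate-distortion function of a $(K-1)$-dimensional Gaussian under squared error. In the worst case, therefore, a guarantee for all decision problems at once costs no more than the corresponding guarantee for one quadratic loss.

Earlier guarantees are either additive or tied to particular criteria. Additive approximate sufficiency goes back to (Le Cam, 1964), and is used to bound IB alphabets in (Hirche and Winter, 2020). The optimal power law for the additive loss of mutual information under quantization is given in (Kartowsky and Tal, 2019). Multiplicative guarantees are known for mutual information (Bhatt, Nazer, Ordentlich and Polyanskiy, 2021) and for hypothesis testing (Pensia, Jog and Loh, 2024). For two classes, Tang and Han (2026) optimize the Chernoff exponent under a rate constraint. The guarantee proved here is an exact identity between distributions, and its constant is sharp.

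The proof uses one step of the stochastic localization process of (Eldan, 2013). The information cost of such processes is studied in (Eldan, 2020; El Alaoui and Montanari, 2022), and the Markov chains obtained by resampling from them in (Chen and Eldan, 2022). Our additional ingredient is a sharp lower bound on the information that two coupled copies jointly carry about the localization step. To our knowledge, the resulting inequality is new.

Sec. 2 sets up the framework and Sec. 3 states the main theorems. Sec. 4 applies them to classification. Sec. 5 relates them to minimal sufficient statistics and to optimal transport. The proofs are in Sec. 6, followed by a discussion in Sec. 7.

## 2 The Information Bottleneck Framework

A *source* is a distribution $p(x,y)$ on finite sets $\mathcal X\times\mathcal Y$ with positive marginals. We write $K=|\mathcal Y|\ge2$, $p_y=p(\cdot|y)$, and $\bar p$ for the distribution of $X$. An *encoder* is a random mapping $p(t|x)$, so that $Y-X-T$ is a Markov chain. Its *rate* is $I(X;T)$. Logarithms are natural unless marked otherwise.

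**Definition 1** ($\lambda$-Sufficiency)**.** *Let $\lambda\in[0,1]$. An encoder $T$ is $\lambda$-sufficient if there is a variable $\tilde X\in\mathcal X$, drawn from $T$ alone, such that for all $x,y$,*

$$\Pr[\tilde X=x\mid Y=y]=\lambda p_y(x)+(1-\lambda)\bar p(x). \tag{1}$$

For $\lambda=1$ this is ordinary sufficiency, and for $\lambda=0$ it is no requirement. Eq. (1) says that $\tilde X$ has distribution $\bar p$ and

$$\Pr[Y=y\mid \tilde X=x]=\lambda p(y|x)+(1-\lambda)p(y). \tag{2}$$

Thus $(\tilde X,Y)$ is distributed exactly like an uncompressed example whose label has been redrawn at random with probability $1-\lambda$. Compression then acts as random label noise.

By Blackwell's theorem, $T$ is $\lambda$-sufficient exactly when it is at least as good as the noisy observation in Eq. (1), for every prior and every loss. Applying the simulation word by word extends this to documents of every length.

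Literally keeping $X$ with probability $\lambda$ also satisfies Eq. (1). However, its rate is at least $\lambda H(X)-\log 2$, which is unbounded as the vocabulary grows.

We use the notation

$$R_d(\lambda)=\frac d2\log\frac1{1-\lambda^2},\qquad \lambda_R=\sqrt{1-e^{-2R/(K-1)}},$$

so that $R_{K-1}(\lambda_R)=R$.

## 3 Finite Rate Analysis

Let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\lambda$ times the identity. Then $\mathbb E[Z'|Z]=\lambda Z$ and $I(Z;Z')=R_d(\lambda)$. Our first theorem shows that every distribution admits the same regression at no greater cost.

**Theorem 1.** *Let $\mu$ be a distribution on $\mathbb R^d$ with finite mean $m$, and let $\lambda\in[0,1)$. There is an exchangeable pair $(Z,Z')$ with both marginals $\mu$ such that*

$$\mathbb E[Z'\mid Z]=\lambda Z+(1-\lambda)m
\qquad\text{and}\qquad I(Z;Z')\le R_d(\lambda). \tag{3}$$

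No density, symmetry or finite variance is assumed.

The theorem strengthens the classical fact that Gaussians are the hardest sources to compress under squared error (Cover and Thomas, 1991). That fact is proved by adding Gaussian noise. It yields, at rate $R_d(\lambda)$, a conditional mean whose covariance is at least that of $\lambda Z$. For centered $\mu$, Thm. 1 yields a conditional mean with the *whole distribution* of $\lambda Z$.

Adding Gaussian noise does not achieve this. For a fair sign $Z$ and small $\lambda$, it gives a conditional mean of expected size about $\sqrt{2/\pi}\,\lambda$ rather than $\lambda$. Diffusions built from Stein kernels (Fathi, 2019) do have linear regression, so the substance of Thm. 1 is the bound on the information.

Applying Thm. 1 to the posterior vector gives our main result.

**Theorem 2.** *Let $\lambda\in[0,1)$, and let $d+1\le K$ be the rank of the matrix $p(x,y)$. There is an encoder $T$ with values in $\mathcal X$ that satisfies Eq. (1) with $\tilde X=T$, and has*

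$$I(X;T)\le R_d(\lambda)\le \frac{K-1}{2}\log\frac1{1-\lambda^2}.$$

*For every $K$ and $\lambda$, the supremum over sources with $K$ labels of the least rate of a $\lambda$-sufficient encoder equals $R_{K-1}(\lambda)$.*

The bound involves neither $|\mathcal X|$, nor the class probabilities, nor the strength of the dependence between $X$ and $Y$. For instance, $K-1$ bits always give $\lambda>0.86$, and $2(K-1)$ bits give $\lambda>0.96$.

The dependence on the rank is useful when $Y$ ranges over many documents. If they are all mixtures of $d+1$ topics, rate $R_d(\lambda)$ suffices.

## 4 A Learning Theoretic Perspective

We now translate $\lambda$-sufficiency into performance guarantees. By Thm. 2, the guarantees for $\lambda$-sufficient encoders below hold simultaneously for one encoder of rate at most $R$, with $\lambda=\lambda_R$.

### 4.1 Single Examples

A *task* is a payoff $u(a,y)$, continuous in an action $a$ that ranges over a compact set. We call it *balanced* if $\sum_y p(y)u(a,y)=0$ for every $a$. For example, with equally likely classes, classification, top-$k$ prediction and ranking are balanced once chance performance is subtracted. The *value* of $T$ is

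$$V(T)=\mathbb E\max_a\mathbb E[u(a,Y)\mid T].$$

**Theorem 3.** *If $T$ is $\lambda$-sufficient with $\lambda<1$, then $V(T)\ge\lambda V(X)$ for every balanced task, and*

$$I(Y;T)\ \ge\ \big(\lambda+(1-\lambda)\log(1-\lambda)\big)I(X;Y)\ \ge\ \frac{\lambda^2}{2}I(X;Y). \tag{4}$$

*Conversely, fix $K$, $R$ and $\eta>0$. There is a source with $I(X;Y)>0$ and $p_y\ge(1-\eta)\bar p$ for all $y$, on which every encoder of rate at most $R$ has*

$$I(Y;T)\le(\lambda_R^2+\eta)I(X;Y).$$

*If $K\ge3$, this source also has a balanced task with $V(X)>0$ on which every such encoder has*

$$V(T)\le\Big(\lambda_R\sqrt{\tfrac{K-1}{K-2}}+\eta\Big)V(X).$$

In particular, the worst-case fraction of relevant information kept by the IB at rate $R$ lies between $\frac12(1-e^{-2R/(K-1)})$ and $1-e^{-2R/(K-1)}$.

### 4.2 Documents

A document consists of $n$ independent words from $p_Y$, each encoded independently. Let $\mathrm{err}_X(n)$ and $\mathrm{err}_T(n)$ be the Bayes classification errors from raw and from encoded words. The prior at test time is arbitrary, and need not be the one used to design the encoder.

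**Theorem 4.** *Suppose that $p_y\ge\kappa\bar p$ for all $y$, where $\kappa\in(0,1]$. Let $T$ be $\lambda$-sufficient, and set*

$$\alpha=\frac{\kappa\lambda^2}{1-\lambda+\kappa\lambda}.$$

*Then $I(Y;T)\ge\alpha I(X;Y)$, and for all classes $y,y'$,*

$$\mathrm{D_{KL}}[p(t|y)\,\|\,p(t|y')]\ge\alpha\,\mathrm{D_{KL}}[p_y\|p_{y'}].$$

*Moreover, for every prior and every $n$,*

$$\mathrm{err}_T(n)\le2\,\mathbb E\,\mathrm{err}_X(N),\qquad N\sim\mathrm{Binomial}(n,\alpha). \tag{5}$$

This is a $1/\alpha$ law that needs no symmetry between the classes. It holds for each of the Stein exponents considered by Shamir, Sabato and Tishby, and at every finite length.

When single words are weak evidence, meaning that $\kappa\to1$, we get $\alpha\to1-e^{-2R/(K-1)}$ at rate $R$. By Thm. 3 this limit cannot be improved.

The assumption on likelihood ratios can be removed, at a small but unavoidable price.

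**Theorem 5.** *(a) Let $p_{\min}=\min_y p(y)$. For every source, $n\ge1$, $\delta\in(0,1)$ and $\lambda\in[0,1)$, there is an encoder with*

$$I(X;T)\le R_{K-1}(\lambda)+K\log\Big(2+\log_2\frac{n}{\delta p_{\min}}\Big)$$

*such that, for every prior,*

$$\mathrm{err}_T(n)\le2\,\mathbb E\,\mathrm{err}_X(N)+3\delta,\qquad N\sim\mathrm{Binomial}\Big(n,\frac{\lambda^2}{2-\lambda}\Big).$$

*(b) Let $n_X$ and $n_T$ be the least lengths that give error at most $1/10$ under the uniform prior. There are a constant $c>0$ and a sequence of sources with three equally likely classes and $n_X\to\infty$, on which every encoder satisfies*

$$n_T\ge c\,n_X\,\frac{\log\log n_X}{1+I(X;T)}.$$

## 5 Relationship with Sufficient Statistics and Optimal Transport

### 5.1 Minimal $\lambda$-Sufficient Statistics

A minimal sufficient statistic minimizes $I(X;T)$ among sufficient statistics (Shamir, Sabato and Tishby, 2010). The corresponding object for $\lambda<1$ has a simple description.

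**Theorem 6.** *Let $\lambda\in[0,1)$. Among encoders into $\mathcal X$ that satisfy Eq. (1) with $\tilde X=T$, the rate has a unique minimizer. No $\lambda$-sufficient encoder has a smaller rate. The minimizer has the form*

$$p(t|x)=\frac{\bar p(t)}{C(x)}\exp\Big(\sum_y p(y|x)\,h(t,y)\Big), \tag{6}$$

*for some function $h$ and normalization $C$.*

The IB equations have the same exponential form, with $h(t,y)=\beta\log p(y|t)$. Here $h$ is instead a Lagrange multiplier of a convex program with linear constraints. In contrast, the IB problem is NP-hard (Bruno and Vaccaro, 2026).

The program is an instance of entropic martingale transport (Nutz and Wiesel, 2024). Thm. 2 determines the supremum of its value.

### 5.2 Transport under an Information Constraint

**Theorem 7.** *Let $\mu,\nu$ be centered distributions on $\mathbb R^d$ with finite second moments. Let $M$ be the maximum of $\mathbb E\langle A,B\rangle$ over their couplings. For every $R\ge0$ there is a coupling with*

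$$I(A;B)\le R\qquad\text{and}\qquad \mathbb E\langle A,B\rangle=\sqrt{1-e^{-2R/d}}\;M.$$

*The factor cannot be increased when $\mu$ and $\nu$ are standard Gaussians.*

Gaussians therefore lose the largest share of their optimal correlation under an information constraint. Bai, Wu and Özgür (2023) obtained this factor when one marginal is Gaussian, with an entropy lower bound on $M$ in place of $M$. Convergence rates for weakly regularized transport appear in (Carlier, Pegon and Tamanini, 2023). Thm. 7 holds at every rate and for all such marginals.

The exact constant has geometric content. Suppose that $\mu,\nu$ have bounded densities and bounded supports, and let $\mathsf h$ denote differential entropy. The dynamic formulation of entropic transport (see Chizat et al., 2020) gives, for every coupling and every $\epsilon>0$,

$$\mathbb E\|A-B\|^2+2\epsilon I(A;B)\ge W_2^2(\mu,\nu)+\epsilon\big(\mathsf h(\mu)+\mathsf h(\nu)\big)-d\epsilon\log(2\pi\epsilon).$$

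The coupling of Thm. 7 at rate $R_d(\lambda)$ has $\mathbb E\|A-B\|^2-W_2^2=2(1-\lambda)M$. Choosing $\epsilon=2(1-\lambda)M/d$ gives

$$\mathsf h(\mu)+\mathsf h(\nu)\le d\log\frac{4\pi eM}{d(1+\lambda)}.$$

Letting $\lambda\to1$ yields $\mathsf h(\mu)+\mathsf h(\nu)\le d\log(2\pi eM/d)$. This is the sharp entropy form of the Blaschke–Santaló inequality (Fathi, 2018). Other recent proofs of it use martingales (Courtade, Fathi and Mikulincer, 2024) or, for even functions, heat flow (Nakamura and Tsuji, 2024).

## 6 Proofs

### 6.1 Proof of Thm. 1

We first treat distributions on a fixed finite set $\mathcal A\subset\mathbb R^d$. The plan is to take a distribution that violates the bound by the largest amount, split it into nearby distributions, and mix their optimal couplings into a better one.

Let $m_\mu$ denote the mean of $\mu$. Let $\Pi(\mu,\lambda)$ be the set of symmetric nonnegative matrices $\pi$ on $\mathcal A\times\mathcal A$ such that, for all $z$,

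$$\sum_{z'}\pi(z,z')=\mu(z),\qquad \sum_{z'}\pi(z,z')z'=\mu(z)\big(\lambda z+(1-\lambda)m_\mu\big). \tag{7}$$

This set is compact, and it contains $\lambda\,\mathrm{diag}(\mu)+(1-\lambda)\mu\otimes\mu$. Let $J(\mu,\lambda)$ be the minimum of $I(Z;Z')$ over it.

**Lemma 1.** *$J$ is continuous in $(\mu,\lambda)$, including at the boundary of the simplex.*

*Proof.* We use the theorem of (Hoffman, 1952). For every matrix $L$ there is a constant $c_L$ with the following property. If $\{\pi\ge0:L\pi=b\}$ and $\{\pi\ge0:L\pi=b'\}$ are both nonempty, each point of one is within distance $c_L\|b-b'\|$ of the other.

Symmetry and Eq. (7) form such a system. Its matrix depends only on $\mathcal A$, and its right-hand side is continuous in $(\mu,\lambda)$. Mutual information is uniformly continuous on the distributions over $\mathcal A\times\mathcal A$, so its minimum is continuous. $\square$

Fix $\eta>0$, and suppose that

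$$F(\mu,\lambda)=J(\mu,\lambda)-(1+\eta)R_d(\lambda)$$

is positive somewhere. We have $J\le\log|\mathcal A|$, and $R_d(\lambda)\to\infty$ as $\lambda\to1$. By Lemma 1, $F$ attains its maximum at some $(\mu,\lambda)$ with $\lambda<1$.

If $\lambda=0$ or $\mu$ is a point mass, the product coupling is feasible and $J=0$. Hence $0<\lambda<1$ and $\mu$ is not a point mass. We fix this maximizer, and the constants in $O(\cdot)$ below may depend on it.

**Splitting $\mu$.** Let $r\in\{1,\dots,d\}$ be the rank of the covariance of $\mu$. Choose affine functions $u_1,\dots,u_r$ that form an orthonormal basis, in $L^2(\mu)$, of the span of the centered coordinates. With $c_i=\mathbb E_\mu[u_i(Z)Z]$, we have on the support of $\mu$

$$z-m_\mu=\sum_{i=1}^r u_i(z)c_i. \tag{8}$$

Let $B=(i,\sigma)$ be uniform on $\{1,\dots,r\}\times\{-1,1\}$. For small $\delta>0$, define the distributions

$$\mu_B(z)=\mu(z)\big(1+\sigma\delta u_i(z)\big).$$

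They average to $\mu$, and $\mu_B$ has mean $m_\mu+\sigma\delta c_i$. Define $\lambda'$ by

$$\lambda=\lambda'+(1-\lambda')\frac{\delta^2}{r}. \tag{9}$$

For small $\delta$ we have $0<\lambda'<\lambda$. Given $B$, draw $(Z,Z')$ from an optimal element of $\Pi(\mu_B,\lambda')$. Let $\pi$ be the unconditional law of the pair.

The matrix $\pi$ is symmetric and has marginal $\mu$. By Eq. (8) and Eq. (9),

$$\begin{aligned}
\sum_{z'}\pi(z,z')z'
&=\mu(z)\,\mathbb E_B\Big[(1+\sigma\delta u_i(z))\big(\lambda'z+(1-\lambda')(m_\mu+\sigma\delta c_i)\big)\Big]\\
&=\mu(z)\Big(\lambda'z+(1-\lambda')m_\mu+(1-\lambda')\frac{\delta^2}{r}(z-m_\mu)\Big)\\
&=\mu(z)\big(\lambda z+(1-\lambda)m_\mu\big).
\end{aligned}$$

Thus $\pi\in\Pi(\mu,\lambda)$ exactly.

**The information in the mixture.** Expanding in entropies, and using the symmetry between $Z$ and $Z'$ given $B$, we get

$$I(Z;Z')=I(Z;Z'|B)+2I(Z;B)-I(Z,Z';B). \tag{10}$$

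We have $\frac12[(1+s)\log(1+s)+(1-s)\log(1-s)]=s^2/2+O(s^4)$ and $\mathbb E_\mu u_i^2=1$. Therefore

$$2I(Z;B)=2\,\mathbb E_B\,\mathrm{D_{KL}}[\mu_B\|\mu]=\delta^2+O(\delta^4). \tag{11}$$

The last term of Eq. (10) is the one that gives the sharp constant. Fix $i$, and let $W=u_i(Z)+u_i(Z')$. The mean of $u_i$ under $\mu_B$ is $\sigma\delta$. Since $u_i$ is affine,

$$\mathbb E[u_i(Z')\mid Z,B]=\lambda'u_i(Z)+(1-\lambda')\sigma\delta.$$

Conditionally on $i$ alone, both $Z$ and $Z'$ have law $\mu$. It follows that

$$\mathbb E[\sigma W\mid i]=2\delta,\qquad \mathbb E[W^2\mid i]=2\big(1+\lambda'+(1-\lambda')\delta^2\big).$$

Put $\hat\sigma=\mathbb E[\sigma\mid Z,Z',i]$. Pinsker's inequality followed by Cauchy–Schwarz gives, for each value of $i$,

$$I(Z,Z';\sigma\mid i)\ge\frac12\mathbb E[\hat\sigma^2\mid i]\ge\frac{(\mathbb E[\sigma W\mid i])^2}{2\,\mathbb E[W^2\mid i]}=\frac{\delta^2}{1+\lambda'+(1-\lambda')\delta^2}.$$

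By the chain rule, and since $\lambda'=\lambda-O(\delta^2)$,

$$I(Z,Z';B)\ge\frac{\delta^2}{1+\lambda}-O(\delta^4). \tag{12}$$

Substituting Eq. (11) and Eq. (12) into Eq. (10), we obtain

$$J(\mu,\lambda)-\mathbb E_B J(\mu_B,\lambda')\le\frac{\lambda\delta^2}{1+\lambda}+O(\delta^4). \tag{13}$$

**The contradiction.** Maximality gives $F(\mu_B,\lambda')\le F(\mu,\lambda)$ for every value of $B$. Using $R_d'(\lambda)=d\lambda/(1-\lambda^2)$ and Eq. (9),

$$\begin{aligned}
J(\mu,\lambda)-\mathbb E_B J(\mu_B,\lambda')&\ge(1+\eta)\big(R_d(\lambda)-R_d(\lambda')\big)\\
&=(1+\eta)\,\frac dr\cdot\frac{\lambda\delta^2}{1+\lambda}+O(\delta^4).
\end{aligned}$$

Since $r\le d$ and $\lambda>0$, this contradicts Eq. (13) for small $\delta$. Hence $F\le0$ everywhere. Letting $\eta\to0$ proves the theorem for finite support.

**General distributions.** Let $Z\sim\mu$. Let $Z_k$ be its conditional expectations on an increasing sequence of finite partitions that generate the Borel sets. Then $Z_k\to Z$ in $L^1$ and $\mathbb EZ_k=m$.

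The couplings $(Z_k,Z_k')$ given by the finite case are tight. A subsequence therefore converges weakly to an exchangeable pair with marginals $\mu$. Relative entropy is jointly lower semicontinuous under weak convergence, so the information bound passes to the limit.

For every bounded continuous $g$,

$$\mathbb E\big[(Z_k'-\lambda Z_k-(1-\lambda)m)\,g(Z_k)\big]=0.$$

The integrands are uniformly integrable, so this identity also passes to the limit. This gives the regression in Eq. (3).

### 6.2 Proof of Thm. 2

**Upper bound.** The posterior vectors $z(x)=(p(y|x))_{y\in\mathcal Y}$ lie in an affine space of dimension $d$. Their mean under $\bar p$ is $(p(y))_y$. Apply Thm. 1 in this space to the law of $z(X)$.

Given the resulting pair $(Z,Z')$, draw $X$ and $T$ independently from $\bar p$, conditioned on $z(X)=Z$ and on $z(T)=Z'$ respectively. Both have law $\bar p$, and $I(X;T)\le I(Z;Z')\le R_d(\lambda)$.

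Use the conditional law of $T$ given $X$ as the encoder. By exchangeability,

$$\Pr[Y=y\mid T=x]=\mathbb E[Z_y\mid Z'=z(x)]=\lambda p(y|x)+(1-\lambda)p(y).$$

This is Eq. (2), which gives Eq. (1).

**Lower bound.** Let $d=K-1$. Let $v_1,\dots,v_K\in\mathbb R^d$ be the vertices of a centered regular simplex, scaled so that $\frac1K\sum_y v_yv_y^\top$ is the identity. Let $X$ be $k^{-1/2}$ times a sum of $k$ independent uniform sign vectors in $\mathbb R^d$, and set

$$p(y|x)=\frac1K\Big(1+\frac{\langle v_y,x\rangle}{k}\Big). \tag{14}$$

Since $|\langle v_y,x\rangle|/k\le d/\sqrt k$, this defines a source for large $k$, and $Y$ is uniform.

For any encoder, put $G=\mathbb E[X|T]$ and $\rho^2=\mathbb E\|G\|^2/d$. The posterior of $Y$ given $T$ is Eq. (14) with $G$ in place of $x$. Also, $\mathbb E\|X-G\|^2=d(1-\rho^2)$.

Let $U$ be independent and uniform on $[-k^{-1/2},k^{-1/2}]^d$. A $\mathrm{Binomial}(k,1/2)$ variable has entropy $\frac12\log(\pi ek/2)+o(1)$. Hence

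$$\mathsf h(X+U)=H(X)+d\log(2/\sqrt k)=\frac d2\log(2\pi e)+o(1).$$

Gaussians maximize entropy for a given second moment, so

$$\mathsf h(X+U\mid T)\le\mathsf h(X-G+U)\le\frac d2\log\Big(2\pi e\big(1-\rho^2+\tfrac1{3k}\big)\Big).$$

Thus, uniformly over encoders as $k\to\infty$,

$$I(X;T)\ge I(X+U;T)\ge-\frac d2\log\Big(1-\rho^2+\frac1{3k}\Big)-o(1). \tag{15}$$

If $T$ is $\lambda$-sufficient, apply Eq. (15) to the encoder $\tilde X$. The $v_y$ span $\mathbb R^d$, so Eq. (2) forces $\mathbb E[X|\tilde X]=\lambda\tilde X$, and therefore $\rho=\lambda$. We conclude that $I(X;T)\ge I(X;\tilde X)\ge R_d(\lambda)-o(1)$.

### 6.3 Proof of Thm. 3

Apply to $\tilde X$ the decision rule that is optimal for $X$. The joint law of $(\tilde X,Y)$ is $\lambda p(x,y)+(1-\lambda)\bar p(x)p(y)$. In a balanced task the second part contributes zero, so the payoff is $\lambda V(X)$.

For Eq. (4), let $\phi(w)=(1+w)\log(1+w)-w$ and $w=p_y(x)/\bar p(x)-1\ge-1$. With expectations under $\bar p(x)p(y)$, we have $I(X;Y)=\mathbb E\phi(w)$ and $I(\tilde X;Y)=\mathbb E\phi(\lambda w)$. Taylor's formula gives

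$$\phi(w)=w^2\int_0^1\frac{1-s}{1+sw}\,ds,\qquad
\phi(\lambda w)=w^2\int_0^1\frac{(\lambda-s)_+}{1-s}\cdot\frac{1-s}{1+sw}\,ds.$$

Both factors in the last integrand are nonincreasing in $s$. Chebyshev's integral inequality therefore gives

$$\phi(\lambda w)\ge\phi(w)\int_0^\lambda\frac{\lambda-s}{1-s}\,ds.$$

The integral equals $\lambda+(1-\lambda)\log(1-\lambda)$, and is at least $\lambda^2/2$. Since $I(Y;T)\ge I(Y;\tilde X)$, Eq. (4) follows.

For the converse, use the source in Eq. (14), for which $p_y\ge(1-d/\sqrt k)\bar p$. By Eq. (15), every encoder of rate at most $R$ has $\rho^2\le\lambda_R^2+o(1)$. Since $\phi(w)=(1+O(w))w^2/2$, uniformly over encoders,

$$I(Y;T)=(1+o(1))\frac{d\rho^2}{2k^2}.$$

Taking $T=X$ gives the same expression with $\rho=1$. This proves the claim about information.

Finally, let the actions be the unit vectors of $\mathbb R^d$, with payoff $\langle a,v_y\rangle$. This task is balanced, and

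$$V(T)=\frac{\mathbb E\|G\|}{k}\le\frac{\rho\sqrt d}{k},\qquad V(X)=\frac{\mathbb E\|X\|}{k}.$$

As $k\to\infty$, $\mathbb E\|X\|$ tends to the expected norm of a standard Gaussian vector. That norm has second moment $d$ and variance at most $1$, so its mean is at least $\sqrt{d-1}$. The last claim follows.

### 6.4 Proof of Thm. 4

We use the standard comparison of channels through the $\chi^2$ divergence (Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018), and include the argument. For a distribution $P$ of $X$, let $\tilde P$ be the induced distribution of $T$.

**Lemma 2.** *Let $\alpha\in[0,1]$. If $\chi^2(\tilde P\|\tilde Q)\ge\alpha\chi^2(P\|Q)$ for all mixtures $P,Q$ of the class distributions, then Eq. (5) holds.*

*Proof.* For an observation $O$, let $s(O)=\mathbb E\sum_y\Pr[Y=y|O]^2$. The Bayes error $e$ from $O$ satisfies $e\le1-s(O)\le2e$.

Under a prior $q$, with $Q=\sum_y q_yp_y$,

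$$s(X)=\sum_{y:\,q_y>0}q_y^2\big(1+\chi^2(p_y\|Q)\big),$$

and the same formula holds for $T$ with the induced distributions. Let $E$ equal $X$ with probability $\alpha$, and an erasure symbol otherwise. The hypothesis gives $s(T)\ge s(E)$ for every prior.

Now replace $T_1,\dots,T_n$ by $E_1,\dots,E_n$ one at a time. At each replacement, condition on the other $n-1$ observations and use their posterior as the prior. This shows that $s(T^n)\ge s(E^n)$. The Bayes error from $E^n$ is $\mathbb E\,\mathrm{err}_X(N)$, which proves the lemma. $\square$

By data processing we may assume that $T=\tilde X$. For mixtures $P,Q$ of the classes we then have $\tilde P=\lambda P+(1-\lambda)\bar p$. Every mixture $Q'$ satisfies $Q'\ge\kappa\bar p$, and so $\tilde Q'\le(\lambda+(1-\lambda)/\kappa)Q'$. Hence

$$\sum_x\frac{(\tilde P(x)-\tilde Q(x))^2}{\tilde Q'(x)}\ge\alpha\sum_x\frac{(P(x)-Q(x))^2}{Q'(x)}. \tag{16}$$

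Taking $Q'=Q$ and applying Lemma 2 gives Eq. (5).

Next, apply Eq. (16) inside the identity

$$\mathrm{D_{KL}}[P\|Q]=\int_0^1(1-s)\sum_x\frac{(P(x)-Q(x))^2}{sP(x)+(1-s)Q(x)}\,ds.$$

This gives $\mathrm{D_{KL}}[\tilde P\|\tilde Q]\ge\alpha\,\mathrm{D_{KL}}[P\|Q]$. The choice $(P,Q)=(p_y,p_{y'})$ gives the pairwise claim. The choice $(p_y,\bar p)$, averaged over $y$, gives the claim about $I(Y;T)$.

### 6.5 Proof of Thm. 5

**(a)** Let $\tau=\delta/n$, and replace each $p_y$ by $p'_y=(1-\tau)p_y+\tau\bar p$. For documents of at most $n$ words, raw or encoded, this changes the Bayes error by at most $\delta$. It is therefore enough to prove Eq. (5) for the modified classes.

The ratios $p'_y(x)/\bar p(x)$ lie in $[\tau,1/p_{\min}]$. Define

$$S(x)=\Big(\big\lfloor\log_2\big(p'_y(x)/\bar p(x)\big)\big\rfloor\Big)_{y\in\mathcal Y}.$$

Each coordinate of $S$ takes at most $2+\log_2(n/(\delta p_{\min}))$ values.

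Within each cell $\{S=s\}$, apply the construction of Sec. 6.2 to the distribution $\bar p(\cdot|s)$. The output $T$ lies in the same cell as $X$, so

$$I(X;T)=H(S)+I(X;T|S)\le H(S)+R_{K-1}(\lambda).$$

This gives the stated rate.

Let $P,Q$ be mixtures of the $p'_y$. The ratio $P/\bar p$ is an affine function of the posterior vector. Hence $\tilde P(s)=P(s)$ and

$$\tilde P(\cdot|s)=\lambda P(\cdot|s)+(1-\lambda)\bar p(\cdot|s),$$

and likewise for $Q$.

Within a cell, $Q/\bar p$ varies by a factor of at most $2$, so $Q(\cdot|s)\ge\bar p(\cdot|s)/2$. Thus Eq. (16) with $Q'=Q$ holds in each cell, with $\alpha=\lambda^2/(2-\lambda)$. The decomposition

$$\chi^2(P\|Q)=\chi^2(P_S\|Q_S)+\sum_s\frac{P(s)^2}{Q(s)}\,\chi^2\big(P(\cdot|s)\,\|\,Q(\cdot|s)\big)$$

now verifies the hypothesis of Lemma 2.

**(b)** For large $L$, let $\mathcal X=\{0\}\cup(\{1,\dots,L\}\times\{-1,1\})$. Let $p_3$ be uniform on the pairs $(j,\sigma)$. With $\delta_j=2^{(j-L)/2}$, set

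$$p_1(j,\sigma)=\frac{2^{-j}(1+\sigma\delta_j)}4,\qquad p_2(j,\sigma)=\frac{2^{-j}(1-\sigma\delta_j)}4.$$

Put the remaining mass of $p_1$ and $p_2$, which exceeds $1/2$, on the symbol $0$.

Let $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$. This is within a factor $2$ of the squared Hellinger distance. Distinguishing $P$ from $Q$ with a small constant error therefore takes $\Theta(1/\Delta)$ samples.

Here $\Delta(p_1,p_2)=L2^{-L}$, and class $3$ is recognized in $O(1)$ words by the absence of the symbol $0$. Hence $n_X=\Theta(2^L/L)$, while $n_T=\Omega(1/\Delta(\tilde p_1,\tilde p_2))$.

For an output $t$, write

$$w_j=\tfrac12\big(p(t|j,1)+p(t|j,-1)\big),\qquad w=\max_jw_j,\qquad b=\sum_j2^{-j}w_j.$$

Outputs with $b=0$ contribute nothing to $\Delta$. For the others,

$$\tilde p_1(t)+\tilde p_2(t)\ge b,\qquad |\tilde p_1(t)-\tilde p_2(t)|\le2^{-L/2}\sum_j2^{-j/2}w_j.$$

For any $a>0$, splitting the last sum according to whether $2^{-j/2}>a$ bounds it by $b/a+4aw$. The best $a$ gives $4\sqrt{bw}$. Therefore

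$$\Delta(\tilde p_1,\tilde p_2)\le16\,L2^{-L}\cdot\frac1L\sum_t\max_jw_j(t).$$

The last factor is the best probability of guessing $j$ from $T$ under class $3$. We have $I(X;T|Y=3)\le3I(X;T|Y)\le3I(X;T)$. By Fano's inequality, that probability is at most $(3I(X;T)+\log2)/\log L$. The claim follows because $\log\log n_X=\Theta(\log L)$.

### 6.6 Proof of Thm. 6

Replacing a $\lambda$-sufficient $T$ by its $\tilde X$ cannot increase the rate. It is therefore enough to minimize over encoders that satisfy Eq. (1) themselves. These form a compact polytope.

On this polytope the law of $T$ is $\bar p$, so the rate equals

$$\sum_{x,t}\bar p(x)p(t|x)\log\frac{p(t|x)}{\bar p(t)}.$$

This function is strictly convex, so the minimizer is unique.

The polytope contains the strictly positive encoder $\lambda\mathbf 1_{t=x}+(1-\lambda)\bar p(t)$. Since $s\log s$ has derivative $-\infty$ at $0$, the minimizer is strictly positive too. Introduce one Lagrange multiplier for each pair $(t,y)$ in Eq. (1), and one for the normalization of each $p(\cdot|x)$. The stationarity condition is then Eq. (6).

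### 6.7 Proof of Thm. 7

Let $(A_0,B)$ attain $M$, and let $\lambda=\sqrt{1-e^{-2R/d}}$. Draw $A$ from $A_0$ using the coupling of Thm. 1, independently of $B$ given $A_0$. Then $A\sim\mu$ and $I(A;B)\le I(A;A_0)\le R$. Moreover,

$$\mathbb E\langle A,B\rangle=\mathbb E\big\langle\mathbb E[A|A_0],B\big\rangle=\lambda M.$$

For standard Gaussians, $M=d$. If a coupling has $\mathbb E\langle A,B\rangle=cd$ with $0\le c\le1$, then $\mathbb E\|A-cB\|^2=d(1-c^2)$. The Gaussian rate-distortion function gives $I(A;B)\ge R_d(c)$. Thus $I(A;B)\le R$ forces $c\le\lambda$.

## 7 Discussion

We have determined the worst-case rate of $\lambda$-sufficiency exactly. For every source with $K$ labels, a bottleneck of rate $R$ can be built whose whole effect is random label noise of level $1-\sqrt{1-e^{-2R/(K-1)}}$. One encoder achieves this for all losses, priors and document lengths, and the cheapest such encoder is the solution of a convex program. This gives a precise form to the view of the bottleneck as an approximate minimal sufficient statistic.

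The results have limits. The guarantees for tasks and documents concern the encoders constructed here, and we do not claim them for minimizers of the IB Lagrangian. Like the IB encoder, ours depends on $p(x,y)$, and we have not studied the cost of learning it. The bound is a worst case, and particular sources may need a much smaller rate.

Two questions remain open. The first is the exact worst-case fraction of $I(X;Y)$ that can be kept at rate $R$, which Thm. 3 determines within a factor of two. The second is whether the couplings of Thm. 1 can be nested in $\lambda$, as they are for Gaussians. That would give a single successively refinable representation that meets the bound at every rate.
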